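# Network-Independent Bounds on the Typical Sensitivity of Monotone Traffic User Equilibria

Claude

*Autonomous unpublished manuscript*

With two or more origin-destination pairs, one additional trip can move arbitrarily many vehicles at a traffic user equilibrium. Yet the derivatives reported for test networks are small, and so are the linear systems that produce them. This paper determines how often they can be large. We fix any network with nonnegative, continuous, monotone costs, and multiply the free-flow costs and the demands by independent log-Laplace factors with scales $\sigma,\delta\le 1$. Consider the Jacobian of arc flow with respect to demand, weighted by arc costs and demands. For separable or symmetric costs, the probability that its $r$th singular value exceeds $\theta\tau/r$ while the total travel cost is at most $\tau$ is no more than $(15/(\sigma\delta\theta^2))^r$. For asymmetric costs the exponent of $\theta$ is halved. Both exponents are optimal. For symmetric costs, each single derivative also satisfies a mean-square inequality with best constant one. Finally, for smooth separable costs proportional to the free-flow costs, the dimension of the critical cone obeys a sharp Poisson-type bound governed by congestion rather than by the number of arcs.

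*Key words*: traffic user equilibrium; sensitivity analysis; smoothed analysis; critical cone

## Introduction

This paper bounds the derivatives of a traffic user equilibrium at typical data. It is prompted by two observations in the experiments of Lu (2008). First, on the Sioux Falls network the derivatives of arc flow with respect to demand all lay between $-0.9$ and $1.4$, and about 77% were within $0.1$ of zero. Second, the linear system needed to compute the derivatives had dimension 29 on that network of 76 arcs, and only 42 on the Anaheim network of 914 arcs. Nothing in the derivative formulas forces either outcome. We therefore ask: *Is such smallness a property of these networks, or must every network have moderate derivatives and a small linear system for most of its data?*

We prove bounds of the second kind for monotone costs, in two steps. We first derive change-of-variables inequalities for monotone functions. We then apply them to the function that takes free-flow costs and demands to arc flows and origin-destination (OD) costs. The idea is that a large derivative makes a certain injective transformation of the data expand volume, and an injective transformation that moves points only a little cannot do so often.

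Some averaging is unavoidable, because the derivatives are unbounded in the worst case. We average only over the two groups of parameters that Lu perturbs. The topology, the route sets, and the capacities stay fixed and may be chosen adversarially.

The rest of this section gives the model, states the main bounds, and reviews earlier work. Section 1 develops the inequalities for monotone functions, and §2 applies them to traffic equilibria. Section 3 gives three examples showing that the bounds are sharp, and §4 concludes.

We write $\nabla F$ for the Jacobian matrix of $F$, and $T_S(x)$ and $N_S(x)$ for the tangent and normal cones to a convex set $S$ at $x$. The singular values of a matrix $M$ are $s_1\ge s_2\ge\cdots$, padded with zeros, and $\|M\|_F$ is its Frobenius norm. A function $G$ is *monotone* if $\langle G(z')-G(z),z'-z\rangle\ge0$ for all $z,z'$ in its domain. The *oscillation* $\operatorname{osc}_R$ of a real function is its supremum on $R$ minus its infimum. Logarithms of vectors are taken componentwise, and $\mathbf E[X;\mathcal B]$ is the integral of $X$ over the event $\mathcal B$.

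A network has a set $\mathcal A$ of $\alpha$ arcs and a set $\mathcal W$ of $\omega$ OD pairs, each with a finite nonempty set of routes. Let $\Lambda$ and $\Delta$ be the OD-route and arc-route incidence matrices. For a demand $d\in\mathbb R^\omega_{++}$, the feasible arc flows form the polytope $S(d)=\{\Delta q: q\ge0,\ \Lambda q=d\}$. An equilibrium arc flow is a solution of

$$0\in f(u,x)+N_{S(d)}(x).\tag{0.1}$$

Throughout the paper the arc costs have the form

$$f_a(u,x)=g_a(x)+u_ah_a(x_a),\qquad u\in\mathbb R^\alpha_+,\tag{0.2}$$

where $g\colon\mathbb R^\alpha_+\to\mathbb R^\alpha_+$ is continuous and monotone, and each $h_a\colon\mathbb R_+\to[1,\infty)$ is continuous and nondecreasing. The choice $h_a\equiv1$ gives additive perturbations. The choice $g=0$ and $h_a(t)=1+0.15(t/CAP_a)^4$ gives the Bureau of Public Roads (BPR) costs used for both test networks, with $u_a$ the free-flow cost.

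We call the costs *symmetric* if $g$ is the gradient of a convex function $\Phi$, as it is for all separable costs. We put

$$\beta=2\ \text{ for symmetric costs},\qquad \beta=1\ \text{ otherwise}.$$

Equilibria exist by continuity and compactness. For each $(u,d)$ choose one, $x=x(u,d)$, and let $\psi=\psi(u,d)$ be the corresponding vector of minimum OD costs. The total travel cost and the critical cone are

$$T=\langle f(u,x),x\rangle=\langle\psi,d\rangle,\qquad K=\{z\in T_{S(d)}(x):\langle f(u,x),z\rangle=0\}.$$

Suppose for the moment that $f$ is continuously differentiable near $(u,x)$, and let $\tilde L=\nabla_xf(u,x)$. If $K$ is a subspace with basis matrix $\tilde A$, and $\tilde A^T\tilde L\tilde A$ is nonsingular, then Lu (2008, Theorem 2.3) shows that the equilibrium is locally unique and differentiable, with

$$x_d=\Delta_1-\tilde A(\tilde A^T\tilde L\tilde A)^{-1}\tilde A^T\tilde L\Delta_1.\tag{0.3}$$

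Here $\Delta_1$ consists of the columns of $\Delta$ for one used route per OD pair. The two observations above concern $x_d$ and $\dim K$.

Let $\mathcal A'\subset\mathcal A$ and $\mathcal W'\subset\mathcal W$ index the parameters that vary, the others being fixed. We call random data *$(\sigma,\delta)$-smooth* if $(\ln u_{\mathcal A'},\ln d_{\mathcal W'})$ has a positive density $\rho$ such that

$$|\ln\rho(s,t)-\ln\rho(s',t')|\le\|s-s'\|_1/\sigma+\|t-t'\|_1/\delta.\tag{0.4}$$

The basic example is

$$u_a=\bar u_ae^{\sigma Z_a},\qquad d_w=\bar d_we^{\delta Z_w},\tag{0.5}$$

where the $Z$'s are independent with the Laplace density $e^{-|z|}/2$. Mixtures preserve (0.4), so the positive base values $(\bar u,\bar d)$ may have any joint distribution independent of $Z$.

We measure the demand Jacobian in cost units, by the matrix

$$M_{aw}=u_ah_a(x_a)\,\frac{\partial x_a}{\partial d_w}\,d_w,\qquad a\in\mathcal A',\ w\in\mathcal W'.\tag{0.6}$$

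When $g=0$, the first factor is the equilibrium cost of arc $a$. If travelers never rerouted, so that route proportions stayed fixed, the entries of $M$ would be nonnegative with sum at most $T$. We would then have $s_r\le T/r$ for every $r$. Our main theorem says that rerouting seldom exceeds this benchmark by a large factor. When all data vary and are $(\sigma,\delta)$-smooth,

$$\mathbf P\{s_r\ge\theta\tau/r,\ T\le\tau\}\le\Big(\frac{2e\kappa}{\beta\theta}\Big)^{\beta r},\qquad\text{where }\kappa:=\sqrt{\frac{1+\sigma}{\sigma\delta}}.\tag{0.7}$$

If also $g=0$ and the $h_a$ are continuously differentiable, then $K$ is almost surely a subspace and $\mathbf E\dim K\le\sigma^{-1}\mathbf E\sum_a\ln h_a(x_a)$.

Tobin and Friesz (1988), Josefsson and Patriksson (2007), and Lu (2008) studied the existence and computation of derivatives at given data. Yen (1995) proved local Lipschitz continuity under strong monotonicity, with a modulus that depends on the instance. Hall (1978) and Dafermos and Nagurney (1984) established monotone dependence of OD costs on demand. Our Lemma 2.1 combines their argument with the potential function of Beckmann, McGuire, and Winsten (1956).

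The closest quantitative work is that of Englert, Franke, and Olbrich (2010). For one OD pair and separable costs, they showed that a demand change of $\epsilon$ changes each arc flow by at most $\epsilon$. They also showed that no such bound exists for several OD pairs. Later results for several OD pairs control aggregate quantities, such as total cost and the price of anarchy (Takalloo and Kwon 2020; Wu and Möhring 2020). Theorem 2.2 recovers a bound linear in $\epsilon$ for individual arcs, in mean square, for symmetric costs and any number of OD pairs.

Averaging over perturbations of a worst-case instance is the smoothed analysis of Spielman and Teng (2004). Bach et al. (2025) analyze the simplex method while leaving the constraint matrix unperturbed, as we do here. The device of shifting exponentially distributed cost noise appears in Kalai and Vempala (2005) and, with a Jacobian factor, in Chaudhuri, Monteleoni, and Sarwate (2011).

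Our transformations are variants of the parametrization of Minty (1962). Alberti and Ambrosio (1999) used it to bound the variation and the Jacobian minors of monotone functions, and Proposition 1.3 adapts their area estimates. In particular, first-power integrability of a single derivative is essentially theirs. We include it for comparison with the symmetric case.

Generic nondegeneracy is classical in optimization (Spingarn and Rockafellar 1979; Drusvyatskiy and Lewis 2011), and Lemma 2.5 is a version of it. Meyer and Woodroofe (2000) used the fact that the divergence of a polyhedral projection equals the dimension of a face. Amelunxen et al. (2014) proved concentration of that dimension for Gaussian projections onto cones. Friedlander et al. (2025) estimated the probability that a small convex term leaves the solution of a random linear program unchanged, which resembles the event $\dim K=0$.

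To our knowledge, the bound (0.7), its two sharp exponents, the mean-square bound for arc flows, and the bound on $\dim K$ in terms of congestion are new.

## 1. Techniques

This section contains the three analytic tools used in §2. None of them refers to a network.

### 1.1. Change of Variables

We use two known facts.

First, a monotone function $G$ from an open subset of $\mathbb R^n$ to $\mathbb R^n$ is Fréchet differentiable almost everywhere (Mignot 1976; see also Alberti and Ambrosio 1999). It is therefore Lebesgue measurable. Wherever $\nabla G$ exists, $\nabla G+\nabla G^T$ is positive semidefinite.

Second, if $F$ is injective on a measurable set $E\subset\mathbb R^n$ and differentiable at each of its points, then $F(E)$ is measurable and
$$\int_E\rho(F)\,|\det\nabla F|=\int_{F(E)}\rho$$
for every nonnegative integrable Borel function $\rho$ (Fremlin 2001, Theorem 263D).

The injectivity argument below is the usual one for $P$-functions (Moré and Rheinboldt 1973).

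**Lemma 1.1.** *Let $G$ be monotone on an open set $\Omega\subset\mathbb R^n$. Let $F_i(z)=\Theta_i(z_i,G_i(z))$, where each $\Theta_i$ is defined on a product of two intervals, is strictly increasing in its first argument, and is nondecreasing in its second. If $F$ is differentiable almost everywhere, then for every nonnegative integrable Borel function $\rho$,*

$$\int_\Omega\rho(F(z))\,|\det\nabla F(z)|\,dz\le\int_{\mathbb R^n}\rho.$$

**Proof.** Suppose $F(z)=F(z')$. If $z_i<z_i'$, then $G_i(z)>G_i(z')$, since otherwise $F_i(z)<F_i(z')$. The same holds with $z$ and $z'$ exchanged. Thus every index with $z_i\ne z_i'$ contributes a strictly negative term to $\langle G(z')-G(z),z'-z\rangle$, and the other indices contribute zero. Monotonicity forces $z=z'$. Now apply the change-of-variables formula on a set of full measure where $F$ is differentiable. □

### 1.2. Determinants

The next lemma is the source of the two exponents in (0.7).

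**Lemma 1.2.** *Let*
$$N=\begin{bmatrix}P&-M\\ \hat M^T&Q\end{bmatrix},$$
*with $P$ and $Q$ square and $N+N^T$ positive semidefinite. Then $|\det(I+N)|\ge\det(I+M^TM)^{1/2}$. If in addition $P$ and $Q$ are symmetric and $\hat M=M$, then $\det(I+N)\ge\det(I+M^TM)$.*

**Proof.** We use the identity $\det(I+XY)=\det(I+YX)$ and the monotonicity of the determinant on positive definite matrices. With $N_1=[P,\,-M]$, we have
$$(I+N)^T(I+N)\succeq I+N^TN\succeq I+N_1^TN_1.$$
Hence $\det(I+N)^2\ge\det(I+PP^T+MM^T)\ge\det(I+M^TM)$.

Under the additional hypotheses, $P$ and $Q$ are symmetric positive semidefinite. Taking a Schur complement gives
$$\begin{aligned}\det(I+N)&=\det(I+P)\det\big(I+Q+M^T(I+P)^{-1}M\big)\\&\ge\det(I+P)\det\big(I+M^T(I+P)^{-1}M\big)\\&=\det(I+P+MM^T)\ \ge\ \det(I+M^TM).\qquad\square\end{aligned}$$

### 1.3. Monotone Functions in the Plane

In two dimensions a direct computation gives better constants. Subscripts $u$ and $d$ denote partial derivatives.

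**Proposition 1.3.** *Let $R$ be a product of two bounded open intervals in the $(u,d)$ plane, with area $|R|$. Let $H\colon\mathbb R\to\mathbb R$ be continuously differentiable with $H'\ge1$. Let $x,\psi\colon R\to\mathbb R$ be bounded, with $(-H(x),\psi)$ monotone, and put $\Gamma=\operatorname{osc}_Rx\cdot\operatorname{osc}_R\psi$. Then*
$$\iint_R|x_d|\le2\sqrt{\Gamma|R|}.$$
*If moreover $\psi_u=H'(x)x_d$ almost everywhere, then $\iint_Rx_d^2\le\Gamma$.*

**Proof.** Both $x$ and $\psi$ are differentiable almost everywhere, because $H$ is a diffeomorphism. Write
$$h=H'(x),\qquad p=-x_u,\qquad q=\psi_d,\qquad j=pq+x_d\psi_u.$$
Monotonicity gives $p,q\ge0$ and the first inequality in

$$(\psi_u-hx_d)^2\le4hpq,\qquad(\psi_u+hx_d)^2\le4hj.\tag{1.1}$$

The second follows by adding $4hx_d\psi_u$ to both sides. In particular, $j\ge0$.

For $\lambda,\mu\ge0$, the function $F=(u-\lambda x,\ d+\mu\psi)$ satisfies the hypotheses of Lemma 1.1. Its Jacobian determinant is $1+\lambda p+\mu q+\lambda\mu j$. If $R$ has sides $\ell_1$ and $\ell_2$, then $F(R)$ lies in a rectangle with sides $\ell_1+\lambda\operatorname{osc}x$ and $\ell_2+\mu\operatorname{osc}\psi$. Taking $\rho$ to be the indicator of that rectangle yields
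$$\iint_R(\lambda p+\mu q+\lambda\mu j)\le\lambda\ell_2\operatorname{osc}x+\mu\ell_1\operatorname{osc}\psi+\lambda\mu\Gamma.$$
Set $\mu=0$, then set $\lambda=0$, and finally let $\lambda=\mu\to\infty$. This gives

$$\iint_Rp\le\ell_2\operatorname{osc}x,\qquad\iint_Rq\le\ell_1\operatorname{osc}\psi,\qquad\iint_Rj\le\Gamma.\tag{1.2}$$

Since $h\ge1$, (1.1) implies $|x_d|\le\sqrt{pq}+\sqrt j$. The first claim follows from (1.2) and the Cauchy–Schwarz inequality. If $\psi_u=hx_d$, then (1.1) gives $x_d^2\le j$, which proves the second. □

## 2. Typical Sensitivity of Traffic User Equilibria

Section 2.1 identifies a monotone function in the traffic problem. Sections 2.2, 2.3, and 2.4 use it to bound one entry of the Jacobian, the whole Jacobian, and the dimension of the critical cone. Section 2.5 collects the conclusions for costs of BPR type.

### 2.1. Monotonicity and Reciprocity

Let $H_a(t)=\int_0^th_a$ for $t\ge0$, and $H_a(t)=h_a(0)t$ for $t<0$. This is a convex diffeomorphism of $\mathbb R$ with $H_a'\ge1$. Put $y_a=H_a(x_a)$. Let $z=(u_{\mathcal A'},d_{\mathcal W'})$ range over the open positive orthant $\Omega$, and define
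$$G(z)=(-y_{\mathcal A'},\ \psi_{\mathcal W'}).$$

**Lemma 2.1.**

(a) *The function $G$ is monotone. Hence $x_{\mathcal A'}$ and $\psi_{\mathcal W'}$ are differentiable almost everywhere.*

(b) *If $G$ is continuous at $z$, then every choice of equilibrium at $z$ gives the same value $G(z)$.*

(c) *For symmetric costs there is a function $V$ on $\Omega$ whose increment along every coordinate segment is the integral of the corresponding component of $v=(y_{\mathcal A'},\psi_{\mathcal W'})$. The matrix $\nabla v$ is symmetric wherever it exists.*

**Proof.** Use primes for the quantities at a second point $(u',d')$. Every route of OD pair $w$ costs at least $\psi_w$ under the arc costs $f(u,x)$. Hence $\langle f(u,x),x'\rangle\ge\langle\psi,d'\rangle$, while $\langle f(u,x),x\rangle=\langle\psi,d\rangle$. Convexity gives $h_a(x_a)(x_a'-x_a)\le y_a'-y_a$. Therefore

$$\langle g(x),x'-x\rangle+\langle u,y'-y\rangle\ge\langle\psi,d'-d\rangle.\tag{2.1}$$

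Adding (2.1) to its counterpart with the two points exchanged gives
$$\langle\psi'-\psi,d'-d\rangle-\langle y'-y,u'-u\rangle\ge\langle g(x')-g(x),x'-x\rangle\ge0.$$
This proves (a).

If $G^*$ is the value given by another equilibrium at $z$, the same inequality shows that $\langle G(z+t\xi)-G^*,\xi\rangle\ge0$ for every vector $\xi$ and all small $t>0$. Letting $t\downarrow0$ proves (b).

For (c), put $V=\Phi(x)+\langle u,y\rangle$. By (2.1) and the convexity of $\Phi$,
$$V'-V\ge\langle\psi,d'-d\rangle+\langle y',u'-u\rangle.$$
Thus $V$ is convex in $d$ with subgradient $\psi$, and concave in $u$ with supergradient $y$. This gives the integral representation.

Now let $v$ be differentiable at $z$, and let $\mathbf e_i,\mathbf e_j$ be distinct coordinate vectors. The double difference
$$V(z+t\mathbf e_i+t\mathbf e_j)-V(z+t\mathbf e_i)-V(z+t\mathbf e_j)+V(z)$$
equals
$$\int_0^t[v_i(z+s\mathbf e_i+t\mathbf e_j)-v_i(z+s\mathbf e_i)]\,ds=t^2\,\partial_jv_i(z)+o(t^2).$$
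The double difference is symmetric in $i$ and $j$, so $\partial_jv_i(z)=\partial_iv_j(z)$. □

### 2.2. One Arc and One OD Pair

Here only $u_a$ and $d_w$ vary, for one arc $a$ and one OD pair $w$. Condition (0.4) is not needed.

**Theorem 2.2.** *Let $(u_a,d_w)$ range over a product $R\subset\mathbb R^2_{++}$ of bounded open intervals, and let $\Gamma=\operatorname{osc}_Rx_a\cdot\operatorname{osc}_R\psi_w$. Then $\iint_R|\partial x_a/\partial d_w|\le2\sqrt{\Gamma|R|}$. If the costs are symmetric, then*

$$\iint_R\Big(\frac{\partial x_a}{\partial d_w}\Big)^2\le\Gamma,\tag{2.2}$$

*and for every $\epsilon>0$, with $R_\epsilon=\{(u_a,d_w)\in R:(u_a,d_w+\epsilon)\in R\}$,*

$$\iint_{R_\epsilon}[x_a(u_a,d_w+\epsilon)-x_a(u_a,d_w)]^2\le\epsilon^2\,\Gamma.\tag{2.3}$$

**Proof.** Flows and costs are bounded on $R$. The first two claims follow from Lemma 2.1 and Proposition 1.3 with $H=H_a$.

For (2.3), take an open rectangle $R'$ whose closure lies in $R$. By Lemma 2.1(c), $V$ is Lipschitz continuous on $R$, with distributional gradient $(y_a,\psi_w)$. Convolve $V$ with nonnegative smooth kernels of integral one and shrinking support. On $R'$ this gives smooth gradients $(y^k,\psi^k)$ that converge almost everywhere to $(y_a,\psi_w)$.

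Averaging preserves monotonicity and upper and lower bounds. Hence the second part of Proposition 1.3 applies to $x^k=H_a^{-1}(y^k)$ and $\psi^k$, and gives $\iint_{R'}(x^k_d)^2\le\Gamma$. The function $x^k$ is continuously differentiable, so the Cauchy–Schwarz inequality on segments of length $\epsilon$ and Fubini's theorem give (2.3) for $x^k$ on $R'_\epsilon$. Let $k\to\infty$ using Fatou's lemma, and then let $R'$ increase to $R$. □

The right side of (2.2) involves only the ranges of one arc flow and one OD cost. Inequality (2.3) shows that no large response is hidden in the null set where the derivative fails to exist.

### 2.3. Singular Values

We return to general $\mathcal A'$ and $\mathcal W'$, and to the matrix $M$ in (0.6). Define the partial costs
$$T_1=\sum_{a\in\mathcal A'}u_ah_a(x_a)x_a,\qquad T_2=\sum_{w\in\mathcal W'}\psi_wd_w.$$
Each is at most $T$.

**Theorem 2.3.** *If the data are $(\sigma,\delta)$-smooth, then for all $\lambda,\mu>0$,*

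$$\mathbf E\Big[\det(I+\lambda\mu M^TM)^{\beta/2}\exp\Big(-\Big(1+\frac1\sigma\Big)\lambda T_1-\frac{\mu T_2}{\delta}\Big)\Big]\le1.\tag{2.4}$$

**Proof.** The proof has three steps.

*Step 1: the transformation.* For $a\in\mathcal A'$ and $w\in\mathcal W'$, put
$$F_a=-\ln(1/u_a+\lambda y_a),\qquad F_w=\ln d_w+\mu d_w\psi_w.$$
Since $y_a\ge0$ and $\psi_w\ge0$, the function $F$ has the form required in Lemma 1.1. It is differentiable wherever $G$ is.

*Step 2: the displacement.* We have
$$|F_a-\ln u_a|=\ln(1+\lambda u_ay_a)\le\lambda u_ay_a\le\lambda u_ah_a(x_a)x_a.$$
Also $|F_w-\ln d_w|=\mu d_w\psi_w$. By (0.4),

$$\rho(F(z))\ge\rho(\ln z)\exp(-\lambda T_1/\sigma-\mu T_2/\delta).\tag{2.5}$$

*Step 3: the determinant.* Let $D_z=\operatorname{diag}(z)$. Define three more diagonal matrices, listing the entries for arcs before those for OD pairs:
$$D_1=\operatorname{diag}(1+\lambda u_ay_a;\ 1),\quad D_2=\operatorname{diag}(0;\ \mu d_w\psi_w),\quad D_3=\operatorname{diag}(\sqrt\lambda;\ \sqrt\mu).$$
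Differentiation gives
$$\nabla F\,D_z=D_1^{-1}(I+D_2+D_3^2D_z\nabla G\,D_z)=D_1^{-1}D_3(I+N)D_3^{-1},$$
where $N=D_2+D_3D_z\nabla G\,D_zD_3$.

The matrix $N+N^T$ is positive semidefinite, and the upper right block of $N$ is $-\sqrt{\lambda\mu}\,M$. For symmetric costs, Lemma 2.1(c) shows that $N$ also satisfies the additional hypotheses of Lemma 1.2. Since $\det D_1\le e^{\lambda T_1}$, that lemma gives

$$|\det\nabla F|\,\det D_z\ge e^{-\lambda T_1}\det(I+\lambda\mu M^TM)^{\beta/2}.\tag{2.6}$$

The density of $z$ is $\rho(\ln z)/\det D_z$. By (2.5) and (2.6), the left side of (2.4) is at most $\int_\Omega\rho(F)|\det\nabla F|$. By Lemma 1.1, this integral is at most one. □

**Corollary 2.4.** *Suppose the data are $(\sigma,\delta)$-smooth. Let $\tau_1,\tau_2>0$, $\tau=\sqrt{\tau_1\tau_2}$, and $\mathcal B=\{T_1\le\tau_1,\ T_2\le\tau_2\}$.*

(a) *For every integer $r\ge1$ and every $\theta>0$,*
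$$\mathbf E[(s_1\cdots s_r)^\beta;\mathcal B]\le\Big(\frac{2e\kappa\tau}{\beta r}\Big)^{\beta r},\qquad\mathbf P(\{s_r\ge\theta\tau/r\}\cap\mathcal B)\le\Big(\frac{2e\kappa}{\beta\theta}\Big)^{\beta r}.$$

(b) *For symmetric costs, $\mathbf E[\|M\|_F^2;\mathcal B]\le e^2\kappa^2\tau^2$.*

(c) *If $T_1$ and $T_2$ have finite means, then for each $s>0$ the expected number of singular values of $M$ that are at least $s$ is at most $5\kappa\sqrt{\mathbf ET_1\,\mathbf ET_2}/(\beta s)$.*

**Proof.** In (2.4) take
$$\lambda=\frac{\beta r}{2(1+1/\sigma)\tau_1},\qquad\mu=\frac{\beta r\delta}{2\tau_2},\qquad\text{so that}\quad\lambda\mu=\Big(\frac{\beta r}{2\kappa\tau}\Big)^2.$$
On $\mathcal B$ the exponential factor is at least $e^{-\beta r}$. The determinant equals $\prod_i(1+\lambda\mu s_i^2)$, which is at least $(\lambda\mu)^r(s_1\cdots s_r)^2$. This proves the first inequality of (a), and Markov's inequality gives the second.

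For (b), take $r=1$ and bound the determinant below by $\lambda\mu\|M\|_F^2$.

For (c), apply $\ln X\le X-1$ to the integrand $X$ of (2.4), with $\lambda\mu=4/s^2$. If $\nu$ is the number in question, then
$$\tfrac12\beta\ln5\cdot\mathbf E\nu\le(1+1/\sigma)\lambda\,\mathbf ET_1+\mu\,\mathbf ET_2/\delta.$$
The infimum of the right side over such $\lambda,\mu$ is $4\kappa\sqrt{\mathbf ET_1\,\mathbf ET_2}/s$, and $8/\ln5<5$. □

Taking $\tau_1=\tau_2$ in (a) gives (0.7). For smaller sets $\mathcal A'$ and $\mathcal W'$, the corollary bounds a submatrix of the Jacobian using only the costs incurred on its own arcs and OD pairs.

### 2.4. Critical Cone

In this subsection $\mathcal A'=\mathcal A$ and the demand is fixed. We assume that $g$ and the $h_a$ extend to continuously differentiable functions on neighborhoods of their domains. Write $D_h=\operatorname{diag}(h_a(x_a))$, which is the Jacobian of $f$ with respect to $u$.

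**Lemma 2.5.** *At every $u>0$ where $x(\cdot,d)$ is differentiable, $K$ is a subspace, $\tilde A^T\tilde L\tilde A$ is nonsingular, and $\Pi=-\tilde Lx_uD_h^{-1}$ is idempotent with rank $\dim K$.*

**Proof.** We use the reduction lemma for polyhedral convex sets (Dontchev and Rockafellar 2009, Lemma 2E.4). It states that the graph of $N_{S(d)}$, translated so that $(x,-f(u,x))$ becomes the origin, agrees near the origin with the graph of $N_K$. The latter graph is a closed cone. Taking difference quotients in (0.1) therefore gives, for every direction $\xi$,
$$x_u\xi\in K,\qquad-(D_h\xi+\tilde Lx_u\xi)\in N_K(x_u\xi)\subset K^\circ,$$
where $K^\circ$ is the polar cone. Applying this to $-\xi$ as well, we obtain

$$x_u\xi\in K_0:=K\cap(-K),\qquad D_h\xi+\tilde Lx_u\xi\in K^\perp.\tag{2.7}$$

Since $D_h$ is invertible, (2.7) implies $\mathbb R^\alpha=K^\perp+\tilde LK_0$. Counting dimensions gives
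$$\dim K\le\dim\tilde LK_0\le\dim K_0\le\dim K.$$
Hence $K=K_0$, the matrix $\tilde L$ is injective on $K$, and $\mathbb R^\alpha=K^\perp\oplus\tilde LK$.

It follows that no nonzero vector of $K$ is mapped by $\tilde L$ into $K^\perp$, which is the nonsingularity claim. By (2.7), $\Pi$ is the projector onto $\tilde LK$ along $K^\perp$. □

Together with Lemma 2.1(a), this shows that for smooth costs the hypotheses behind (0.3) hold at almost all data.

**Theorem 2.6.** *Suppose that $g=0$, that the $h_a$ are continuously differentiable, and that $\ln u$ has a density satisfying (0.4) with $\mathcal W'=\varnothing$. Let*
$$C=\sum_{a\in\mathcal A}\ln h_a(x_a).$$
*Then for every $\lambda\ge0$,*

$$\mathbf E\big[(1+\lambda)^{\dim K}e^{-\lambda C/\sigma}\big]\le1.\tag{2.8}$$

*Consequently $\mathbf E\dim K\le\mathbf EC/\sigma$, and for $k\ge m>0$,*

$$\mathbf P\{\dim K\ge k,\ C\le\sigma m\}\le e^{-m}(em/k)^k.\tag{2.9}$$

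**Proof.** Put $F_a=\ln u_a-\lambda\ln h_a(x_a)$. Because $h_a\circ H_a^{-1}$ is nondecreasing on $\mathbb R_+$, Lemma 1.1 applies with $G=-y$. By (0.4),
$$\rho(F(u))\ge\rho(\ln u)e^{-\lambda C/\sigma}.$$

Here $\tilde L=\operatorname{diag}(u_ah_a'(x_a))$. With $D_u=\operatorname{diag}(u)$, we have almost everywhere
$$\nabla F=D_u^{-1}(I-\lambda D_h^{-1}\tilde Lx_u)=D_u^{-1}D_h^{-1}(I+\lambda\Pi)D_h.$$
By Lemma 2.5, $\det\nabla F=(1+\lambda)^{\dim K}/\det D_u$. The density of $u$ is $\rho(\ln u)/\det D_u$, so Lemma 1.1 gives (2.8).

Applying $\ln X\le X-1$ to the integrand gives $\ln(1+\lambda)\,\mathbf E\dim K\le\lambda\,\mathbf EC/\sigma$. Divide by $\lambda$ and let $\lambda\downarrow0$ to bound the mean. Markov's inequality with $1+\lambda=k/m$ gives (2.9). □

The right side of (2.9) is the Chernoff bound for a Poisson variable with mean $m$.

### 2.5. Summary

For costs of the type used on the two test networks, the results combine as follows.

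**Theorem 2.7.** *On any network, let $f_a=u_ah_a(x_a)$, with each $h_a\ge1$ nondecreasing and continuously differentiable. Let all free-flow costs and demands be random and $(\sigma,\delta)$-smooth. Then, almost surely, $K$ is a subspace and the equilibrium arc flow is differentiable, with $x_d$ given by (0.3). For all $\tau,\theta>0$ and all integers $r\ge1$,*
$$\mathbf P\{s_r\ge\theta\tau/r,\ T\le\tau\}\le(e\kappa/\theta)^{2r},$$
$$\mathbf E\Big[\sum_{a,w}\Big(f_a\frac{\partial x_a}{\partial d_w}d_w\Big)^2;\ T\le\tau\Big]\le e^2\kappa^2\tau^2,\qquad\mathbf E\dim K\le\frac1\sigma\,\mathbf E\sum_a\ln\frac{f_a}{u_a}.$$

**Proof.** The almost sure statements follow from Lemmas 2.1 and 2.5 and Lu's theorem. The first two bounds follow from Corollary 2.4. For the last, condition on $d$. The conditional density of $\ln u$ satisfies (0.4), so Theorem 2.6 applies. □

Unlike the bound of Englert, Franke, and Olbrich (2010), these bounds allow any number of OD pairs. Unlike estimates based on strong monotonicity, they need no lower bound on the slopes of the costs. This matters for BPR costs, whose slopes vanish at zero flow.

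For BPR costs the last bound gives
$$\mathbf E\dim K\le\frac{0.15}{\sigma}\,\mathbf E\sum_a(x_a/CAP_a)^4.$$
With $\sigma=0.1$, an arc running at 30% of capacity contributes about $0.012$ to the right side. A lightly congested network thus has a small linear system, on average, relative to its number of arcs.

## 3. Examples

Three families of networks prove the following proposition. In each of them, every directed path joining an OD pair is a route.

**Proposition 3.1.**

(a) *The constant one in (2.2) cannot be lowered, even for affine separable costs and two OD pairs. For $\beta\in\{1,2\}$ and each $\gamma>\beta$, the integral $\iint_R|\partial x_a/\partial d_w|^\gamma$ is unbounded over instances of the corresponding cost class with $R=(0,1)^2$ and $\Gamma\le2$.*

(b) *Let $\sigma,\delta\in(0,1]$, $\theta\ge1/\min\{\sigma,\delta\}$, $r\ge1$, and $\beta\in\{1,2\}$. If $\beta=1$, assume also that $\sigma=\delta$. There are a number $\tau$ and an instance of the corresponding cost class, with $2r$ OD pairs and all data distributed as in (0.5), such that*
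$$\mathbf P\{s_r\ge\theta\tau/r,\ T\le\tau\}\ge(10^{-6}\kappa/\theta)^{\beta r}.$$

(c) *For all $\sigma,m>0$ there is a sequence of instances of Theorem 2.6 with $C\le\sigma m$, along which $\mathbf E\dim K\to m$ and the left side of (2.8) tends to one for every $\lambda\ge0$.*

It suffices to prove (b) for $r=1$. Indeed, take $r$ disjoint copies of that instance, with independent data, and multiply $\tau$ by $r$. The matrix $M$ is then block diagonal, so the required event occurs whenever the event for $r=1$ occurs in every copy.

By Lemma 2.1(b), an equilibrium formula that is continuous on an open set of data determines the derivatives in question for every choice of equilibria. Below, $\operatorname{mid}$ denotes the median of three numbers.

### 3.1. Example 1

This example treats $\beta=2$. Let $n\ge2$. The network has nodes $o,o',t$ and $v_i,v_i'$ for $i=1,\dots,n$. Its arcs are:

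- a bypass $a=(o,t)$ and a feeder $b=(o,o')$;
- bottlenecks $(v_i,v_i')$, indexed by $i$;
- connectors $(o',v_i)$ and $(v_i',t)$ for all $i$, and $(v_i',v_{i+1})$ for $i<n$.

The OD pair $w=(v_1,v_n')$ has a single route, which crosses all bottlenecks in series. The OD pair $w'=(o,t)$ can use the bypass or any block of consecutive bottlenecks. One traveler of $w$ can therefore push $n$ travelers of $w'$ onto the bypass.

For part (a), give bottleneck $i$ the cost $x_i/n$, give the bypass the constant cost $u_a$, and give all other arcs cost zero. Let $d_{w'}=1$ and $(u_a,d_w)\in R=(0,1)^2$. An equilibrium sends
$$\xi=\operatorname{mid}(0,\ nu_a-d_w,\ 1/n)$$
units of $w'$ along each route with exactly one bottleneck. Thus $x_a=1-n\xi$ and $\psi_w=d_w+\xi$, so $\Gamma\le1+1/n$.

The derivative $\partial x_a/\partial d_w$ equals $n$ on the strip $0<nu_a-d_w<1/n$, which has area $n^{-2}$. It vanishes almost everywhere else. Hence
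$$\iint_R|\partial x_a/\partial d_w|^\gamma=n^{\gamma-2}.$$
Taking $\gamma=2$, and then $\gamma>2$, proves (a) for $\beta=2$.

For part (b), take $n=\lceil8\theta\rceil+1\le10\theta$, $g=0$, and a small $\epsilon>0$. On the bottlenecks let
$$h_i(x_i)=1+\epsilon^{-2}\max\{x_i-1,0\},$$
and on the other arcs let $h\equiv1$. In (0.5), let $\bar u_a=\bar u_b=\bar d_w=\bar d_{w'}=1$, and let all other base costs equal $\epsilon$. Consider the event $\mathcal E$ defined by
$$0<Z_b<\tfrac12,\qquad0<Z_{w'}<\tfrac12,\qquad0<Z_a-Z_b<\tfrac1{n\sigma},\qquad-\tfrac1{n\delta}<Z_w<0.$$
Since $n\sigma,n\delta\ge8$, the absolute values of these four variables sum to less than 2 on $\mathcal E$. Therefore
$$\mathbf P(\mathcal E)\ge\frac{e^{-2}}{16}\cdot\frac1{4n^2\sigma\delta}>\frac1{500n^2\sigma\delta}.$$
Writing $\zeta=u_a-u_b$, we have on $\mathcal E$
$$1<u_a<e,\qquad0<\zeta<e/n,\qquad1-1/n<d_w<1<d_{w'}<\sqrt e.$$

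Fix an outcome of all the $Z$'s in $\mathcal E$, and let $\epsilon\downarrow0$. Let $\xi_i$ be the load on bottleneck $i$ at which the route of $w'$ through that bottleneck alone costs $u_a$. At this load the bottleneck costs $\zeta-O(\epsilon)$. For small $\epsilon$, the load $\xi_i$ is therefore well defined, exceeds one, depends only on $u$, and equals $1+O(\epsilon)$.

Send $\xi_i-d_w>0$ units of $w'$ along this route for each $i$, and send the remainder
$$x_a=d_{w'}+nd_w-\sum_i\xi_i$$
along the bypass. The remainder tends to $d_{w'}-n(1-d_w)>0$. Any route of $w'$ through two or more bottlenecks costs at least $u_b+2\zeta-O(\epsilon)>u_a$. So for small $\epsilon$ this flow is an equilibrium. All the inequalities are strict, so the same formulas hold in a neighborhood of $(u,d)$.

It follows that $s_1\ge M_{aw}=nu_ad_w>n-1\ge8\theta$. Moreover,
$$T\to d_{w'}u_a+d_wn\zeta<e^{3/2}+e<8.$$
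By Fatou's lemma, there is a fixed $\epsilon>0$ for which
$$\mathbf P\{s_1\ge8\theta,\ T\le8\}\ge\frac1{500n^2\sigma\delta}\ge\frac{\kappa^2}{10^5\theta^2},$$
where we used $\kappa^2\le2/(\sigma\delta)$. This proves (b) for $\beta=2$. It also shows that the dependence of (0.7) on each of $\sigma$ and $\delta$ is necessary.

### 3.2. Example 2

This example treats $\beta=1$. The OD pair $w'$ has two parallel arcs $a$ and $b$, and the OD pair $w$ has one separate arc $c$.

To keep costs nonnegative we need a bounded monotone extension of the rotation $J(z_1,z_2)=(z_2,-z_1)$. Put
$$\phi(z)=\frac{\eta z+Jz}{1+\eta^2},\qquad\text{where }\eta=\sqrt{\max\{\|z\|^2/9-1,\ 0\}}.$$
The function $\phi$ is continuous, has norm $\min\{\|z\|,3\}$, and equals $J$ on the disc $B$ of radius 3 about the origin. Also $z=\eta\phi-J\phi$ and $\eta\phi\in N_B(\phi)$. Because $J$ is skew-symmetric and $N_B$ is monotone, $\phi$ is monotone.

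Let $h\equiv1$ on all arcs, and define
$$g_a=4+x_a/n,\qquad(g_b,g_c)=(3,3)+\phi(x_b,x_c).$$
Then $g$ is continuous, nonnegative, and monotone. When $d_w,d_{w'}\le2$, we have $g_b=3+d_w$ and $g_c=3-x_b$ at every feasible flow. With $v=d_w+u_b-1$, the equilibrium is
$$x_a=\operatorname{mid}(0,\ n(v-u_a),\ d_{w'}),\qquad\psi_w=3-x_b+u_c.$$

For part (a), fix $u_b=u_c=d_{w'}=1$. On $R=(0,1)^2$ we have $\Gamma\le1$, and $\partial x_a/\partial d_w=n$ on a set of area at least $1/(2n)$. The integral of its $\gamma$th power is at least $n^{\gamma-1}/2$, which is unbounded for $\gamma>1$.

For part (b), take $n=\lceil17\theta\rceil+1\le19\theta$, and let all base values in (0.5) equal one. Consider the event
$$Z_c<0,\qquad Z_b,Z_w,Z_{w'}\in(0,\tfrac12),\qquad0<\frac{\ln v}{\sigma}-Z_a<\frac1{3n\sigma}.$$
On this event $1<v\le d_wu_b<e^\sigma$, so $|Z_a|<1$. Since $\kappa\le\sqrt2/\sigma$, its probability is at least
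$$\frac12\cdot\frac{e^{-5/2}}{16}\cdot\frac1{24n\sigma}>\frac1{10^4n\sigma}>\frac{\kappa}{10^6\theta}.$$
On the same event $0<v-u_a<v/(3n)<1/n$, so $0<x_a<1<d_{w'}$. Hence $M_{aw}=nu_ad_w>n-1\ge17\theta$, and
$$T=d_{w'}f_b+d_wf_c<\sqrt e\,(3+2\sqrt e)+4\sqrt e<17.$$
This proves (b) for $\beta=1$.

The same network shows that the local regularity conditions of Lu (2008) cannot replace monotonicity. Take the nonmonotone costs
$$f_a=1+x_a+u_a,\qquad f_b=\tfrac32+x_b+\tfrac12\sin(nx_c),\qquad f_c=1+x_c,$$
with $n$ large and $d_{w'}=2$. For $(u_a,d_w)\in R$, the unique equilibrium has
$$x_a=\tfrac54-\tfrac12u_a+\tfrac14\sin(nd_w).$$
The cone $K$ is the line spanned by $\tilde A=(1,-1,0)^T$, and $\tilde A^T\tilde L\tilde A=2$. Yet $\Gamma\le1$, while $\iint_R|\partial x_a/\partial d_w|\to\infty$ as $n\to\infty$.

### 3.3. Example 3

This example proves part (c). Take $n$ disjoint OD pairs, each with demand one and $n$ parallel arcs. Let $g=0$, $u_a=e^{\sigma Z_a}$, and $h_a(t)=1+\epsilon t$, where $\epsilon=\sigma m/n$. Then $C\le n\epsilon=\sigma m$.

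For one OD pair, let $Z_{(1)}<Z_{(2)}$ be the two smallest of its $n$ Laplace variables. The pair uses at least two arcs whenever $\sigma(Z_{(2)}-Z_{(1)})<\ln(1+\epsilon)$. Given any negative value of $Z_{(2)}$, the gap $Z_{(2)}-Z_{(1)}$ is exponential with mean one. So the pair uses at least two arcs with probability at least
$$p_n=\big(1-(n+1)2^{-n}\big)\big(1-(1+\epsilon)^{-1/\sigma}\big),$$
and $np_n\to m$.

Each such pair contributes a nonzero direction to $K$, supported on its own arcs, and the pairs are independent. Hence
$$\mathbf E\dim K\ge np_n\to m,\qquad\mathbf E(1+\lambda)^{\dim K}\ge(1+\lambda p_n)^n\to e^{\lambda m}.$$
Together with $C\le\sigma m$ and Theorem 2.6, this proves (c) and completes the proof of Proposition 3.1. □

## 4. Conclusion

For nonnegative monotone costs and $(\sigma,\delta)$-smooth data, large demand derivatives are rare on every network, when measured against total travel cost. The $r$th singular value has worst-case tail exponent exactly $2r$ for symmetric costs and exactly $r$ for general monotone costs. For costs of BPR type, the size of the linear system in (0.3) is controlled by congestion.

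These results bear on two common uses of sensitivity analysis. Corollary 2.4(b) limits the first-order propagation of independent relative demand errors into cost-weighted arc flows. Corollary 2.4(c) limits the number of independent demand directions to which those flows respond at a given strength, and so limits what linearized OD estimation can recover from traffic counts.

The constants are worst-case over networks, so they do not predict the particular range $[-0.9,1.4]$ seen on Sioux Falls. Condition (0.4) excludes lognormal and compactly supported noise, although Theorem 2.2 covers uniform noise in two parameters. Finally, the random instance in §3.1 uses costs that rise steeply at capacity. We do not know whether the dependence on $\delta$ in (0.7) can be improved for BPR costs.

## References

Alberti, G., L. Ambrosio. 1999. A geometrical approach to monotone functions in $\mathbb R^n$. *Math. Z.* **230** 259–316.

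Amelunxen, D., M. Lotz, M. B. McCoy, J. A. Tropp. 2014. Living on the edge: Phase transitions in convex programs with random data. *Inform. Inference* **3** 224–294.

Bach, E., A. E. Black, S. Huiberts, S. Kafer. 2025. Beyond smoothed analysis: Analyzing the simplex method by-the-book. arXiv:2510.21613.

Beckmann, M., C. B. McGuire, C. B. Winsten. 1956. *Studies in the Economics of Transportation*. Yale University Press, New Haven, CT.

Chaudhuri, K., C. Monteleoni, A. D. Sarwate. 2011. Differentially private empirical risk minimization. *J. Machine Learn. Res.* **12** 1069–1109.

Dafermos, S., A. Nagurney. 1984. Sensitivity analysis for the asymmetric network equilibrium problem. *Math. Programming* **28** 174–184.

Dontchev, A. L., R. T. Rockafellar. 2009. *Implicit Functions and Solution Mappings*. Springer, New York.

Drusvyatskiy, D., A. S. Lewis. 2011. Generic nondegeneracy in convex optimization. *Proc. Amer. Math. Soc.* **139** 2519–2527.

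Englert, M., T. Franke, L. Olbrich. 2010. Sensitivity of Wardrop equilibria. *Theory Comput. Systems* **47** 3–14.

Fremlin, D. H. 2001. *Measure Theory*, Vol. 2. Torres Fremlin, Colchester, UK.

Friedlander, M. P., S. Kubal, Y. Plan, M. S. Scott. 2025. Average-case thresholds for exact regularization of linear programs. arXiv:2510.13083.

Hall, M. A. 1978. Properties of the equilibrium state in transportation networks. *Transportation Sci.* **12** 208–216.

Josefsson, M., M. Patriksson. 2007. Sensitivity analysis of separable traffic equilibrium equilibria with application to bilevel optimization in network design. *Transportation Res. Part B* **41** 4–31.

Kalai, A., S. Vempala. 2005. Efficient algorithms for online decision problems. *J. Comput. System Sci.* **71** 291–307.

Lu, S. 2008. Sensitivity of static traffic user equilibria with perturbations in arc cost function and travel demand. *Transportation Sci.* **42** 105–123.

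Meyer, M., M. Woodroofe. 2000. On the degrees of freedom in shape-restricted regression. *Ann. Statist.* **28** 1083–1104.

Mignot, F. 1976. Contrôle dans les inéquations variationnelles elliptiques. *J. Funct. Anal.* **22** 130–185.

Minty, G. J. 1962. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* **29** 341–346.

Moré, J., W. Rheinboldt. 1973. On P- and S-functions and related classes of n-dimensional nonlinear mappings. *Linear Algebra Appl.* **6** 45–68.

Spielman, D. A., S.-H. Teng. 2004. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *J. ACM* **51** 385–463.

Spingarn, J. E., R. T. Rockafellar. 1979. The generic nature of optimality conditions in nonlinear programming. *Math. Oper. Res.* **4** 425–430.

Takalloo, M., C. Kwon. 2020. Sensitivity of Wardrop equilibria: Revisited. arXiv:2002.05510.

Tobin, R. L., T. L. Friesz. 1988. Sensitivity analysis for equilibrium network flow. *Transportation Sci.* **22** 242–250.

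Wu, Z., R. H. Möhring. 2020. A sensitivity analysis for the price of anarchy in non-atomic congestion games. arXiv:2007.13979.

Yen, N. D. 1995. Lipschitz continuity of solutions of variational inequalities with a parametric polyhedral constraint. *Math. Oper. Res.* **20** 695–708.
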